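# Generalised least squares in quadratic time and an asymptotically exact posterior for distance-based phylogenetics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A genome-scale alignment can be reduced to pairwise comparisons in one pass, but Bayesian inference from those comparisons needs a likelihood for them. For $n$ taxa, their large-sample Gaussian likelihood involves a dense covariance matrix with order $n^4$ entries. We show that this matrix never has to be formed. Suppose that sites evolve independently under a known reversible model with positive substitution rates, on a tree with positive pendant branches. Then the Gaussian quadratic form and the generalised least squares branch lengths can be computed to relative accuracy $\varepsilon$ in $O(n^2\log(1/\varepsilon))$ arithmetic operations, uniformly over trees. The data may be the pairwise count tables or, under the Jukes–Cantor model, the distance matrix. With a fixed number of rate categories, one $O(n^3)$ factorisation at a pilot tree gives a cost of $O(n^2\log n)$ per tree. For trees with bounded diameter and pendant branches bounded below, the posterior defined by the quadratic form approaches the exact posterior given the pairwise data as the number of sites grows. The convergence is in mean total variation and is uniform over priors, including priors on rapid radiations. On a four-taxon radiation, no rescaling of balanced minimum evolution has this property.

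**Keywords:** distance phylogenetics, Bayesian inference, generalised least squares, phylogenomics

## 1 Introduction

A Bayesian phylogenetic analysis may evaluate millions of trees. Under the likelihood of Felsenstein (1981), each evaluation visits every distinct site pattern, which becomes impractical for whole genomes. Distance methods read the alignment once, after which the balanced minimum evolution (BME) length of a tree on $n$ taxa costs $O(n^2)$ operations (Pauplin 2000; Desper and Gascuel 2004).

Penn et al. (2025) used this saving for Bayesian inference. Their entropic likelihood is an exponentiated BME length of transformed distances, with a scale fitted by regression against Felsenstein's likelihood. It allowed them to analyse about 60 million sites from 363 birds, but it is a surrogate, and they do not claim that its posterior is exact. The pairwise data have a sampling distribution of their own, and therefore an exact posterior. The question is whether that posterior can be reached at the cost of BME.

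The obstacle is that pairwise comparisons share branches, so their errors are correlated. Generalised least squares (GLS) accounts for these correlations (Hasegawa et al. 1985; Bulmer 1991; Susko 2003, 2011), but inverting the covariance matrix by standard elimination takes $O(n^6)$ operations. Given the inverse, Bryant and Waddell (1998) fit a tree in $O(n^4)$ operations, which is optimal for an arbitrary matrix. Mihaescu and Pachter (2008) reach $O(n^2)$ for a class of diagonal matrices, which omit the correlations. More recent work studies the entries and structure of the covariance (Gil 2014; Aliatimis et al. 2025). For Gaussian traits a tractable likelihood for distances is available (McCullagh 2009). We know of no comparable algorithm for sequence data.

Here we solve the GLS problem, with the full model-based covariance, in $O(n^2\log(1/\varepsilon))$ operations for any fixed reversible model with positive substitution rates (Theorem 1). At fixed accuracy this is the cost of reading the input. The reason is that products of substitution residuals on different pairs of branches are exactly uncorrelated. The same fact gives a sparse factorisation when rates vary among sites (Theorem 2). Under bounds on pendant lengths and diameter, the resulting posterior is asymptotically the exact posterior given the pairwise data, with no scale to fit (Theorem 3). This can fail for the entropic likelihood whatever scale is chosen (Proposition 5).

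## 2 Materials and Methods

### 2.1 Notation and preliminaries

A tree $T=(\mathcal U,\boldsymbol b)$ is an unrooted binary topology on leaves $1,\dots,n$, with $n\ge4$, together with branch lengths. Pendant lengths are positive. Internal lengths may be zero, so polytomies are included. The path length between vertices $u$ and $v$ is $d_{uv}$.

The states are $0,\dots,r$. The rate matrix $Q$ is known and reversible, and all its off-diagonal entries are positive. There are $N$ independent, fully observed sites, each evolving at stationarity. A site has rate $\rho_c>0$ with probability $w_c>0$, for $c=1,\dots,R$, and these values are also known. The model is *homogeneous* if $R=1$ and $\rho_1=1$. We write $X_v$ for the state of a site at vertex $v$.

We consider two summaries $Y\in\{0,1\}^p$ of a site, both with $p=\Theta(n^2)$.

- **Pair tables**, for any $Q$. The coordinates are $\mathbf 1[X_i=a]$ and $\mathbf 1[X_i=a,X_j=b]$, for leaves $i<j$ and states $a,b\ge1$. Their averages over sites determine all pairwise count tables, and hence every distance estimated from those tables.
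- **Hamming distances**, for the four-state Jukes–Cantor model. The coordinates are $\mathbf 1[X_i\ne X_j]$.

**Table 1.** Common notation.

| Symbol | Definition |
|---|---|
| $y$ | Average of $Y$ over the $N$ sites |
| $m_T,\ \Sigma_T$ | Mean and covariance of $Y$ on $T$ |
| $\lVert z\rVert_T^2$ | $z^\top\Sigma_T^{-1}z$; norms without a subscript are Euclidean or operator norms |
| $J$ | The Jacobian $\partial m_T/\partial\boldsymbol b$ |
| $\Pi,\ \Pi(\cdot\mid y)$ | Prior on trees, and exact posterior given $y$ |

The matrix $\Sigma_T$ is invertible by Lemma 10. Running times count exact real arithmetic operations, including elementary functions, with the substitution model fixed.

### 2.2 Motivation: A likelihood for the pairwise data

For large $N$, the vector $y$ is approximately Gaussian with mean $m_T$ and covariance $\Sigma_T/N$. We therefore define the *distance log-likelihood* and its posterior by

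$$
\ell_D(T)=-\frac N2\lVert y-m_T\rVert_T^2,\qquad \Pi_D(dT)\propto e^{\ell_D(T)}\,\Pi(dT). \tag{1}
$$

The *pilot version* uses $\lVert y-m_T\rVert_{\hat T}^2$ for one fixed tree $\hat T$. Both are synthetic likelihoods in the sense of Wood (2010), with exact moments in place of simulated ones. The proof of Theorem 3 shows that the Gaussian determinant can be omitted.

### 2.3 Derivation: Decomposing the pairwise comparisons

Consider pair tables under the homogeneous model. Let $\psi=(\psi_1,\dots,\psi_r)^\top$ be the nonconstant eigenfunctions of $Q$, orthonormal under the stationary distribution, with eigenvalues $-\lambda_a$. Put

$$
x_v=\psi(X_v),\qquad \Theta_{uv}=\operatorname{diag}(e^{-\lambda_a d_{uv}}).
$$

The vectors $x_i$ and matrices $x_ix_j^\top$ at the leaves are an invertible affine transformation of $Y$. This transformation costs $O(n^2)$ and leaves (1) unchanged.

An *arc* $e=(u\to v)$ is a directed edge, with reverse $\bar e$. Write $\Theta_e=\Theta_{uv}$, and define the *innovation*

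$$
\xi_e=x_v-\Theta_ex_u .
$$

By reversibility and the Markov property, $\xi_e$ has mean zero given all states on the $u$ side of the edge. Its covariance given $X_u=a$ is denoted by $\Gamma_e(a)$.

Two arcs *diverge* if they lie on different edges and point away from each other. Each pair of distinct edges has exactly one such orientation. We define three block matrices, in which all unlisted blocks are zero.

- $F$ has rows indexed by leaves and columns by arcs. If leaf $i$ is on the $v$ side of $e=(u\to v)$, then $F_{ie}=\Theta_{iv}$.
- $Z$ is indexed by arcs, with $Z_{ef}=\xi_e\xi_f^\top$ when $e$ and $f$ diverge.
- $H$ is indexed by arcs and has three kinds of block:
  - $H_{e\bar e}=x_vx_u^\top$ for $e=(u\to v)$;
  - $H_{ef}=-\Theta_ex_vx_v^\top\Theta_f$ for distinct arcs $e,f$ leaving $v$;
  - $H_{ee}=x_ix_i^\top$ for the arc $e$ ending at leaf $i$.

Let $\mathcal H$ be the space of symmetric matrices supported on the blocks listed for $H$. Its dimension is $O(n)$. If $x$ stacks the leaf vectors, Lemma 6 gives

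$$
xx^\top=F(Z+H)F^\top. \tag{2}
$$

By Lemma 7, blocks of $Z$ belonging to different pairs of edges are uncorrelated with one another and with $H$. Thus $\Theta(n^2)$ terms in (2) have block-diagonal covariance, and only $O(n)$ terms remain.

The diagonal blocks of $xx^\top$ are degenerate. We replace the $i$th by a symmetric matrix with diagonal $x_i$ and independent standard normal variables above the diagonal. Making the same replacement in $H_{ee}$ gives a matrix $\tilde H\in\mathcal H$. The new matrix $F(Z+\tilde H)F^\top$ encodes exactly $Y$ and some independent dummy variables.

Let $\Sigma$ be its covariance operator on symmetric matrices, with the Frobenius inner product. After transforming $z$ and setting its dummy coordinates to zero, we have $\lVert z\rVert_T^2=\langle z,\Sigma^{-1}z\rangle$. Writing $\mathcal F(M)=FMF^\top$, and $S,K$ for the covariance operators of $Z,\tilde H$, we obtain

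$$
\Sigma=\mathcal F(S+K)\mathcal F^*. \tag{3}
$$

### 2.4 Justification: Comparison to Gaussian traits

Let $(g_v)$ be the centred Gaussian process on the tree with $\mathbb E g_ug_v^\top=\Theta_{uv}$. It consists of $r$ independent Ornstein–Uhlenbeck traits. Lemmas 6 and 7 also apply to it. Write $S^\circ,K^\circ$ for the covariances of its matrices $Z,H$, and $C=(\Theta_{ij})$ for its covariance at the leaves. By the formula for Gaussian fourth moments, the covariance operator of $gg^\top$ is

$$
\mathcal G=\mathcal F(S^\circ+K^\circ)\mathcal F^*,\qquad \mathcal G(M)=2CMC.
$$

This operator is easy to invert. We keep its large part and take the small part from the sequence model:

$$
\mathcal P=\mathcal F(S^\circ+K)\mathcal F^*=\mathcal G+\mathcal F(K-K^\circ)\mathcal F^*. \tag{4}
$$

Lemma 8 gives $\gamma\in(0,1]$, depending only on $Q$, such that

$$
\gamma\mathcal P\preceq\Sigma\preceq\gamma^{-1}\mathcal P. \tag{5}
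$$

The comparison is in the spirit of normal-theory robustness for covariance structures (Browne and Shapiro 1988). Here, however, innovation variances depend on ancestral states, so Gaussian traits supply a preconditioner and not the answer itself.

For Hamming distances, $\Theta_{uv}=\theta_{uv}I$ and $x_i^\top x_j=3-4\cdot\mathbf 1[X_i\ne X_j]$. We use the same construction with scalar blocks, replacing $\Theta$ by $\theta$ and outer products by inner products. The diagonal entries become dummy variables, and $\mathcal G(M)=6CMC$. Lemma 8 then improves (5) to

$$
\mathcal P\preceq\Sigma\preceq\tfrac32\mathcal P. \tag{6}
$$

### 2.5 Implementation procedures

The summary $y$ is computed once, in $O(Nn^2)$ operations. For each tree, we compute the path lengths, invert the correction in (4), which has rank $O(n)$, and run conjugate gradients on $\Sigma$ with preconditioner $\mathcal P$. With rate categories, we instead factorise at a pilot tree and use the pilot version of (1).

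**Table 2.** Operation counts, excluding the computation of $y$.

| Criterion | Set-up | Per tree |
|---|---|---|
| Felsenstein's likelihood | none | $O(nN)$ |
| BME or entropic likelihood | scale fitting | $O(n^2)$ |
| Dense GLS with a fixed covariance | $O(n^6)$ | $O(n^4)$ |
| $\ell_D$, homogeneous model | none | $O(n^2\log(1/\varepsilon))$ |
| Pilot version, with rate categories | $O(n^3)$ | $O(n^2\log n)$ |

## 3 Results and discussion

### 3.1 Generalised least squares at the cost of minimum evolution

**Theorem 1.** *Assume the homogeneous model, with either summary. Given a tree $T$, a vector $z\in\mathbb R^p$ and $0<\varepsilon<1/2$, the following can be computed in $O(n^2\log(1/\varepsilon))$ operations:*

1. *the value $\lVert z\rVert_T^2$, to relative error $\varepsilon$;*
2. *the value $\min_\delta\lVert z-J\delta\rVert_T^2$, to relative error $\varepsilon$, and a vector $\delta$ with $\lVert J(\delta-\delta^*)\rVert_T\le\varepsilon\lVert z\rVert_T$, where $\delta^*$ is the unconstrained minimiser.*

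*The implied constant depends only on $Q$. For Hamming distances, $k$ iterations, each of cost $O(n^2)$, give both values to relative error at most $4\cdot97^{-k}$.*

Part 1 evaluates $\ell_D$. Part 2 includes the classical GLS fit of Jukes–Cantor distances $\hat d$, with the covariance evaluated at $T$. Indeed, let $B$ be the diagonal derivative of the distance correction at $m_T$. The asymptotic covariance of $\hat d$ is $B\Sigma_TB/N$, and the path–edge incidence matrix is $BJ$. Taking $z=B^{-1}\hat d$ therefore gives the GLS branch lengths. Six iterations give the fit statistic to relative error below $10^{-11}$, whatever the size or shape of the tree.

**Theorem 2.** *Allow a fixed number of rate categories, with either summary, and let $T$ have positive branch lengths. In $O(n^3)$ operations one can build a representation of size $O(n^2\log n)$ from which $\lVert z\rVert_T^2$ is computed exactly, for any $z$, in $O(n^2\log n)$ operations.*

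This covers the general time-reversible model with discrete gamma rates.

### 3.2 Bayesian inference from pairwise data

Fix $0<b_{\min}\le1$ and $\Delta>2b_{\min}$. Let $\mathbb T$ be the set of trees whose pendant lengths are at least $b_{\min}$ and whose leaf distances are at most $\Delta$. Internal branches may be arbitrarily short. Say that $T$ *fits $y$ at level $\tau$* if $N\lVert y-m_T\rVert^2\le\tau$.

**Theorem 3.** *Allow rate categories, with either summary. Let $\Pi$ be any prior on $\mathbb T$, let $y$ come from any alignment of length $N\ge3$, and let $\tau\ge\log N$. If the trees that fit $y$ at level $\tau$ have prior mass at least $e^{-\tau}$, then*

$$
d_{\rm TV}\big(\Pi_D,\Pi(\cdot\mid y)\big)\le c\left(\frac{n^3}{b_{\min}^2}\right)^{8}\frac{\tau^{3/2}}{\sqrt N},
$$

*where $c$ depends only on the substitution model and $\Delta$. The same bound holds for the pilot version if $\hat T\in\mathbb T$ fits $y$ at level $\tau$.*

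**Corollary 4.** *(a) If the true tree is drawn from any prior $\Pi$ on $\mathbb T$, which may depend on $N$, then*

$$
\mathbb E\,d_{\rm TV}\big(\Pi_D,\Pi(\cdot\mid y)\big)\le c'\left(\frac{n^3}{b_{\min}^2}\right)^{10}\frac{(\log N)^{3/2}}{\sqrt N},
$$

*where $c'$ depends only on the substitution model and $\Delta$.*

*(b) Fix $n$ and a prior whose density is bounded below on every topology in $\mathbb T$. For every sequence of true trees in $\mathbb T$, the total variation distance tends to zero in probability.*

Synthetic likelihoods have a general asymptotic theory for regular parameters (Frazier et al. 2023). The statements above also hold where topologies meet and the posterior stays divided among them.

Part (a) has two practical consequences. First, clade supports under $\Pi_D$ are asymptotically calibrated under the prior. Second, $\Pi(A\mid y)$ is the conditional expectation, given $y$, of the full-data posterior probability of $A$. Thus $\Pi_D$ asymptotically attains the best mean-square approximation to Felsenstein's posterior supports among all functions of $y$.

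### 3.3 Comparison to the entropic likelihood

Let $\varphi$ be a fixed continuously differentiable function with $\varphi'>0$, such as the identity or the entropic transform with a fixed branching rate. With $e_{ij}$ the number of edges between $i$ and $j$, put

$$
L(\mathcal U)=\sum_{i<j}2^{1-e_{ij}}\varphi(\hat d_{ij}),\qquad \Pi_\beta(\mathcal U)\propto e^{-\beta L(\mathcal U)}.
$$

**Proposition 5.** *Take four taxa and Hamming distances under the homogeneous Jukes–Cantor model, with equal, fixed pendant lengths. Draw the true tree from the prior with uniform topology and internal length $h/\sqrt N$, where $h$ is uniform on $[0,1]$. Then, for the posteriors on topologies,*

$$
\liminf_{N\to\infty}\ \mathbb E\inf_{\beta\in\mathbb R}d_{\rm TV}\big(\Pi_\beta,\Pi(\cdot\mid y)\big)>0.
$$

*If $\beta/\sqrt N\to\infty$, the largest support under $\Pi_\beta$ tends to one in probability, although the supported topology is wrong with probability bounded away from zero.*

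The first statement allows the scale to be chosen after seeing the data. The second applies to the entropic likelihood with any fixed positive slope, for which $\beta$ is proportional to $N$. It resembles the overconfidence studied by Yang and Zhu (2018).

### 3.4 Conclusions

Under standard substitution models, the correlations among pairwise comparisons can be included at essentially the asymptotic cost of ignoring them. Doing so gives the asymptotically correct posterior for the information retained in those comparisons.

The target throughout is the posterior given $y$, which generally differs from the posterior given the whole alignment. The polynomial in Theorem 3 has high degree, so it gives no numerical guarantee at the size of current datasets. We have not implemented the algorithms or analysed rounding error. Unknown substitution parameters, missing data and gene-tree discordance remain outside the results.

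## Appendix: Supplementary Information

### A.1 Proof of Theorem 1

We give the proof for pair tables. For Hamming distances only the block sizes and scalar factors change.

**Applying $\Sigma$ and $\mathcal G^{-1}$.** All path lengths and relative edge orientations can be found in $O(n^2)$ operations. Each block of $S$, and each entry of $K$ or $K^\circ$, is a covariance involving two edges and then costs $O(1)$.

Multiplication of a vector by $F$ or $F^\top$ costs $O(n)$, by one traversal towards a root and one away from it. Hence (3) applies $\Sigma$ in $O(n^2)$ operations.

Multiplication by $C^{-1}$ also costs $O(n)$. After contracting zero-length edges, the precision matrix of $(g_v)$ has the sparsity of a tree. Its Schur complement on the leaves is $C^{-1}$, and its internal block can be factorised without fill-in. Thus $\mathcal G^{-1}(M)=\frac12C^{-1}MC^{-1}$ costs $O(n^2)$.

**Applying $\mathcal P^{-1}$.** Let $\mathcal F_0$ be the restriction of $\mathcal F$ to $\mathcal H$. On $\mathcal H$, define

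$$
D=K-K^\circ,\qquad G=\mathcal F_0^*\mathcal G^{-1}\mathcal F_0 .
$$

By (5), $\mathcal P$ is positive definite. Since $\det\mathcal P=\det\mathcal G\,\det(I+DG)$, the matrix $I+DG$ is invertible. The Woodbury identity gives

$$
\mathcal P^{-1}=\mathcal G^{-1}-\mathcal G^{-1}\mathcal F_0(I+DG)^{-1}D\,\mathcal F_0^*\mathcal G^{-1}. \tag{7}
$$

The matrix $I+DG$ is dense and has order $O(n)$, so we need further structure to invert it in quadratic time.

Suppose that the rows and columns of a matrix are assigned to vertices of the tree, with $O(1)$ at each vertex. Its *width* is the largest rank of a block whose rows lie on one side of an edge and whose columns lie on the other. Moving indices a bounded number of edges changes the width by $O(1)$. Assign leaf coordinates to their leaves, arcs to their heads, and each coordinate of $\mathcal H$ to a vertex shared by its two arcs.

The matrices $F$ and $C$ have width at most $r$. Indeed, $\Theta$ factorises along paths, and a nonzero block $F_{ie}$ across an edge occurs exactly when $e$ points towards the side containing $i$. By Lemma 9, $W=F^\top C^{-1}F$ has bounded width and costs $O(n^2)$.

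Use the orthonormal basis of $\mathcal H$ whose elements are multiples $c_{aa'}(E_{aa'}+E_{a'a})$ of symmetrised matrix units. In this basis,

$$
G_{aa',bb'}=c_{aa'}c_{bb'}\,(W_{ab}W_{a'b'}+W_{ab'}W_{a'b}).
$$

The rank of an entrywise product is at most the product of the ranks. Hence $G$ has bounded width and costs $O(n^2)$.

Finally, fix an edge $\{u,v\}$. Coordinates of $\tilde H$ on opposite sides are conditionally independent given $(X_u,X_v)$. Their covariance is therefore that of their conditional expectations, which lie in a space of dimension at most $(r+1)^2$. For Gaussian traits, the corresponding conditional expectations are polynomials of degree at most two in $(g_u,g_v)$. Thus $K$ and $K^\circ$ have bounded width.

Lemma 9 now computes $(I+DG)^{-1}D$ in $O(n^2)$ operations. Each application of (7) has the same cost.

**Part 1.** Write $|w|^2=\langle w,\Sigma w\rangle$ and $w=\Sigma^{-1}z$. We use the standard bound for preconditioned conjugate gradients (Saad 2003). If the ratio of the extreme eigenvalues of $\mathcal P^{-1}\Sigma$ is at most $\kappa$, the iterates started at zero satisfy

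$$
|w_k-w|^2\le4\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{2k}|w|^2. \tag{8}
$$

The required value is $|w|^2$, and the computable quantity $2\langle z,w_k\rangle-|w_k|^2$ equals $|w|^2-|w_k-w|^2$. By (5) we may take $\kappa=\gamma^{-2}$. For Hamming distances, (6) gives $\kappa=3/2$, and the factor per iteration in (8) is $49-20\sqrt6<1/97$.

**Part 2.** In matrix coordinates, $J=\mathcal F_0J_0$. The column of $J_0$ for edge $e$ has blocks $-\operatorname{diag}(\lambda_a)\Theta_e$ at $(e,\bar e)$ and $(\bar e,e)$. The matrix $J$ has full column rank because the path–edge incidence matrix does. Therefore

$$
A=J^*\mathcal P^{-1}J=J_0^\top\big(G-G(I+DG)^{-1}DG\big)J_0
$$

is positive definite and has bounded width. By Lemma 9, it can be formed and inverted in $O(n^2)$ operations.

The optimal residual is $z-J\delta^*=\Sigma w$, where $w$ now maximises $2\langle z,w\rangle-|w|^2$ on $\ker J^*$. The minimum sought is $|w|^2$, which is at most $\lVert z\rVert_T^2$. Run conjugate gradients on $\ker J^*$. The comparison (5), or (6), holds on this subspace, and the inverse preconditioner there is

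$$
\mathcal P^{-1}-\mathcal P^{-1}JA^{-1}J^*\mathcal P^{-1}.
$$

Each iteration costs $O(n^2)$, and (8) applies again.

Put $\delta_k=A^{-1}J^*\mathcal P^{-1}(z-\Sigma w_k)$. Then $J(\delta_k-\delta^*)$ is the projection of $\Sigma(w-w_k)$ onto the range of $J$, orthogonal with respect to $\mathcal P^{-1}$. Comparing norms gives

$$
\lVert J(\delta_k-\delta^*)\rVert_T\le\sqrt\kappa\,|w-w_k|,
$$

and (8) finishes the proof. ∎

### A.2 Proof of Theorem 2

**A sparse precision matrix.** First fix one rate category. Let $Y^V$ contain $x_v$ for every vertex and $x_ux_v^\top$ for every unordered pair of distinct vertices. We locate these coordinates at $\{v,v\}$ and $\{u,v\}$, respectively. Root the tree at a vertex $o$, and consider the blocks

- $x_o$;
- $(\xi_e,\ x_u\xi_e^\top)$, for each arc $e=(u\to v)$ pointing away from $o$;
- $Z_{ef}$, for each unordered pair of distinct edges.

They have mean zero and are mutually uncorrelated. For the first two types, this follows by conditioning on the vertices outside the subtree below an edge. For the third, it is Lemma 7. Each block has a positive definite covariance, by Lemma 8 and the positivity of the branch lengths.

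With $E=2n-3$ edges, these blocks have

$$
r+E(r+r^2)+\binom E2r^2=(E+1)r+\binom{E+1}2r^2
$$

coordinates, which is the dimension of $Y^V$. Every function of $X_v$ is affine in $x_v$. The blocks therefore equal $U(Y^V-\mathbb EY^V)$ for a square matrix $U$. If $S'$ is their block-diagonal covariance, then $U$ is invertible and

$$
\operatorname{Cov}(Y^V)^{-1}=U^\top S'^{-1}U.
$$

This quadratic form is *local*: it is a sum over edge pairs $\{e,f\}$, allowing $e=f$, of terms involving only coordinates $\{u,v\}$ with $u\in e$ and $v\in f$. Each term costs $O(1)$ to compute. Loh and Wainwright (2013) prove a related sparsity result for the clique statistics of a graphical model.

For Hamming distances, use the coordinates $x_u^\top x_v$ for $u\ne v$, and the blocks $x_u^\top\xi_e$ and $\xi_e^\top\xi_f$. Since $x_v^\top x_v=3$, the same argument applies.

**Mixing the categories.** Let $m_c,\Sigma_c$ be the leaf moments in category $c$. Then

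$$
\Sigma_T=\Sigma'+\sum_cw_c(m_c-m_T)(m_c-m_T)^\top,\qquad \Sigma'=\sum_cw_c\Sigma_c .
$$

The second term has bounded rank, so by the Woodbury identity it suffices to apply $\Sigma'^{-1}$.

Let $\eta^1,\dots,\eta^R$ be independent Gaussian vectors with the covariances of $Y^V$ in the respective categories. The leaf coordinates of $\eta=\sum_c\sqrt{w_c}\,\eta^c$ have covariance $\Sigma'$. The precision matrix $\Omega$ of $(\eta,\eta^2,\dots,\eta^R)$ is positive definite and local. With block 1 denoting the leaf coordinates of $\eta$ and block 2 all others,

$$
\Sigma'^{-1}=\Omega_{11}-\Omega_{12}\Omega_{22}^{-1}\Omega_{21}.
$$

It remains to factorise $\Omega_{22}$, for which we adapt nested dissection (George 1973).

**Dissection.** Let $s_0$ be the least power of two with $s_0\ge E$, and put $s_k=s_0/2^k$. At level $k$, we partition the edges into connected pieces. Each has at most $s_k$ edges and at most two *boundary* vertices, meaning vertices shared with another piece.

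Level zero is the whole tree. To pass to level $k+1$, cut every piece with more than $s_{k+1}$ edges at a centroid vertex, separating all branches there. If the piece has two boundary vertices, also cut at the median of these and the centroid. This produces at most five pieces, each with at most $s_{k+1}$ edges. None has three boundary vertices, because their median would also have been cut. At most $2^{k+1}$ pieces are cut, so level $k$ has $O(2^k)$ pieces.

First eliminate the variables at pairs of leaves, each of which occurs in just one edge-pair term. Then, for decreasing $k$, group the remaining terms by unordered pairs of level-$k$ pieces. Eliminate every variable $\{u,v\}$ for which neither $u$ nor $v$ is a level-$k$ boundary vertex. Such a variable occurs in only one group, so elimination creates no coupling between groups.

At this stage each group has $O(s_k)$ variables, because every surviving variable involves a level-$(k+1)$ boundary vertex, and its two pieces contain $O(1)$ of those. Dense elimination costs $O(s_k^3)$ per group and stores $O(s_k^2)$ entries. There are $O(4^k)$ groups. Summing over levels gives $O(n^3)$ operations and a triangular factor with $O(n^2\log n)$ entries. Each subsequent solve costs $O(n^2\log n)$. ∎

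### A.3 Proofs of Theorem 3 and Corollary 4

Take $\Lambda=c_1n^3/b_{\min}^2\ge\max(p,2)$ from Lemma 10, and put

$$
s=\Lambda\sqrt{2\tau},\qquad \epsilon=\Lambda^8\tau^{3/2}/\sqrt N.
$$

We may assume that $\epsilon$ is smaller than a fixed constant, since otherwise the theorem is trivial. Let $\mathcal N=\{T\in\mathbb T:\sqrt N\lVert y-m_T\rVert\le s\}$. This set contains all trees that fit at level $\tau$.

For $T,T'\in\mathcal N$, Lemma 12 gives $\lVert\Sigma_T-\Sigma_{T'}\rVert=O(\Lambda s/\sqrt N)$. Both inverses have norm at most $\Lambda/2$, by Lemma 10. The log-determinants therefore differ by $O(\Lambda^3s/\sqrt N)=O(\epsilon)$. Likewise, using the pilot covariance changes $\ell_D$ on $\mathcal N$ by $O(\Lambda^3s^3/\sqrt N)=O(\epsilon)$.

Let $\ell$ be either version of (1). Lemma 11 now gives

$$
\Pr\nolimits_T(y)=h_0\,e^{\ell(T)+O(\epsilon)}\qquad(T\in\mathcal N), \tag{9}
$$

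where $h_0$ does not depend on $T$. Since $\det\Sigma_T\le4^{-p}$, we have $h_0\ge N^{-p}\ge e^{-\Lambda\tau}$.

A unit linear functional has range at most $\sqrt p$ on $\{0,1\}^p$. Hoeffding's inequality in the direction $y-m_T$ therefore shows that, outside $\mathcal N$,

$$
\Pr\nolimits_T(y)\le e^{-2N\lVert y-m_T\rVert^2/p}\le e^{-4\Lambda\tau}.
$$

The same bound holds for $e^{\ell(T)}$, because every covariance involved has norm at most $p/4$.

Trees that fit at level $\tau$ have $\ell\ge-\Lambda\tau/4$. Hence

$$
\int_{\mathcal N}e^\ell\,d\Pi\ge e^{-\tau-\Lambda\tau/4}\ge e^{-\Lambda\tau}.
$$

Both posteriors thus give mass $O(e^{-2\Lambda\tau})=O(\epsilon)$ to the complement of $\mathcal N$. By (9), their conditional distributions on $\mathcal N$ have density ratio $e^{O(\epsilon)}$. This proves Theorem 3.

For Corollary 4, take $\tau=4p\log N$. By Hoeffding's inequality in each coordinate, the true tree satisfies $N\lVert y-m_T\rVert^2\le p\log N$, except with probability $2p/N^2$.

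For (a), partition $[0,1]^p$ into $N^p$ cubes of side $1/N$. Except with probability $1/N$, the cube containing the true mean has prior mass at least $N^{-p-1}\ge e^{-\tau}$. When neither exception occurs, every tree with mean in that cube fits at level $\tau$. Apply Theorem 3 and add the two exceptional probabilities.

For (b), the branch lengths allowed on each topology form a convex body. The ball of radius $N^{-1/2}$ around the true lengths therefore has prior mass at least a constant times $N^{-(2n-3)/2}$. Since $m_T$ is Lipschitz in the lengths, the hypothesis of Theorem 3 holds with probability tending to one. ∎

### A.4 Proof of Proposition 5

Let $m_0,\Sigma_0$ be the moments on the star tree. The vector $z=\sqrt N(y-m_0)$ converges in law to a mixture of nondegenerate Gaussians on $\mathbb R^6$. In particular, all Jukes–Cantor distances are defined with probability tending to one.

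Let $v_k$ indicate the two cherries of topology $k$. On that topology,

$$
m_T=m_0+hJ_k/\sqrt N+O(1/N),
$$

where $J_k$ is a fixed positive multiple of $\mathbf 1-v_k$. Put $V_k=J_k^\top\Sigma_0^{-1}z$ and $\sigma^2=J_k^\top\Sigma_0^{-1}J_k$. By symmetry, $\sigma^2$ does not depend on $k$. Expanding (1) and applying Corollary 4(a), the exact posterior on topologies is within $o_P(1)$ of the distribution proportional to $e^{\chi(V_k)}$, where

$$
\chi(v)=\log\int_0^1e^{hv-h^2\sigma^2/2}\,dh .
$$

The function $\chi$ is strictly convex, since its second derivative is a positive variance.

An entry of $\Sigma_0$ depends only on whether the two pairs share zero, one or two leaves. It follows that all $v_k-v_l$ are eigenvectors with the same positive eigenvalue. Also $L(k)-L(l)=\frac14(v_k-v_l)^\top\varphi(\hat d)$. The delta method gives

$$
\sqrt N\,\big(L(k)-L(l)\big)=-a(V_k-V_l)+o_P(1)
$$

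for a constant $a>0$.

The limiting $V_k$ are almost surely distinct, so the three points $(V_k,\chi(V_k))$ are not collinear. The limiting posterior is therefore not proportional to $e^{tV_k}$ for any real $t$. Nor is it one of the point masses obtained at $t=\pm\infty$. Its distance from this compact family is positive, and that distance is continuous in both the posterior and the scores wherever the scores are distinct. The continuous mapping theorem proves the first claim.

If $\beta/\sqrt N\to\infty$, then $\Pi_\beta$ concentrates on the topology with the largest $V_k$. The limiting exact posterior gives positive mass to the other two, which proves the second claim. ∎

### A.5 Supporting lemmas

#### The path identity

**Lemma 6.** *Identity (2) holds for arbitrary vectors $(x_v)$.*

**Proof.** The diagonal blocks agree by the definition of $H_{ee}$. For $i\ne j$, let $i=v_0,\dots,v_k=j$ be the connecting path, and put $A(s,t)=\Theta_{iv_s}x_{v_s}x_{v_t}^\top\Theta_{v_tj}$. Telescoping first in $t$ and then in $s$ gives

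$$
\begin{aligned}
A(0,k)={}&\sum_{t-s\ge2}\big[A(s,t)-A(s+1,t)-A(s,t-1)+A(s+1,t-1)\big]\\
&+\sum_{s=0}^{k-1}A(s,s+1)-\sum_{s=1}^{k-1}A(s,s).
\end{aligned}
$$

The bracket equals $F_{ie}Z_{ef}F_{jf}^\top$, where $e=(v_{s+1}\to v_s)$ and $f=(v_{t-1}\to v_t)$. These are all the diverging pairs that contribute to block $(i,j)$. The last two sums are the contributions of the first two kinds of block in $H$. ∎

#### Orthogonality of products of innovations

**Lemma 7.** *For the homogeneous sequence model and for the Gaussian process, each $Z_{ef}$ has mean zero and is uncorrelated with every square-integrable function of the two ends of one edge. Blocks belonging to different unordered edge pairs are uncorrelated. If $u,w$ are the tails of $e,f$, then*

$$
\operatorname{Cov}(Z_{ef})=\mathbb E\big[\Gamma_e(X_u)\otimes\Gamma_f(X_w)\big]. \tag{10}
$$

*For the Gaussian process, $\Gamma_e$ is the constant matrix $I-\Theta_e^2$.*

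**Proof.** The vertex sets on the head sides of $e$ and $f$ are disjoint and nonadjacent. Any single edge therefore misses one of them, say that of $e$. Condition on all vertices on the tail side of $e$. This fixes $\xi_f$ and the function of the edge, while $\xi_e$ has mean zero. The first assertion follows.

Two different edge pairs span different paths. Every tip of the smallest subtree containing both paths is an end of one of them. Some tip lies on only one path, since otherwise the paths would share both ends. Say it is the head of $e$. All other vertices involved are on the tail side of $e$, and the same conditioning gives zero covariance.

Finally, given the states at their tails, $\xi_e$ and $\xi_f$ are independent and centred. This gives (10). ∎

#### Uniform comparison of variances

**Lemma 8.** *There is $\gamma=\gamma(Q)\in(0,1]$ such that, for every arc $e$ and state $a$,*

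$$
\gamma(I-\Theta_e^2)\preceq\Gamma_e(a)\preceq\gamma^{-1}(I-\Theta_e^2).
$$

*Moreover, (5) holds for pair tables and (6) holds for Hamming distances.*

**Proof.** Regard $\Gamma_e(a)$ and $I-\Theta_e^2$ as functions of the edge length $t$. Both vanish at $t=0$. For $t>0$ they are continuous and positive definite, because all transitions have positive probability and no nonzero combination of the $\psi_a$ is constant. Both tend to $I$ as $t\to\infty$. After division by $t$, their limits as $t\to0$ are

$$
\sum_{b\ne a}Q_{ab}\big(\psi(b)-\psi(a)\big)\big(\psi(b)-\psi(a)\big)^\top
\quad\text{and}\quad 2\operatorname{diag}(\lambda_1,\dots,\lambda_r).
$$

These are positive definite because every $Q_{ab}>0$. Compactness gives $\gamma$.

Apply this bound to the first factor in (10), and use $\mathbb E\Gamma_f(X_w)=I-\Theta_f^2$. This gives $\gamma S^\circ\preceq S\preceq\gamma^{-1}S^\circ$, and hence (5).

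Under Jukes–Cantor, a state is retained with probability $\theta_e$ and otherwise redrawn uniformly. Thus

$$
\Gamma_e(a)=(1-\theta_e)\big(I+\theta_e\psi(a)\psi(a)^\top\big).
$$

Since $x_u^\top x_w\in\{3,-1\}$, we have $\mathbb E(x_u^\top x_w)^2=3+6\theta_{uw}$. Therefore

$$
\operatorname{Var}(\xi_e^\top\xi_f)=\mathbb E\operatorname{tr}\big(\Gamma_e(X_u)\Gamma_f(X_w)\big)
=3(1-\theta_e^2)(1-\theta_f^2)\left[1+\frac{2\theta_{uw}\theta_e\theta_f}{(1+\theta_e)(1+\theta_f)}\right].
$$

The factor before the bracket is the Gaussian variance, and the bracket lies in $[1,3/2]$. This proves (6). ∎

#### Matrices of bounded width

These are the tree quasi-separable matrices of Govindarajan et al. (2024). We include a proof of the facts used above.

**Lemma 9.** *Sums, products, transposes and inverses of bounded-width matrices have bounded width. Each can be computed from the entries in $O(n^2)$ operations.*

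**Proof.** Sums and transposes are immediate. Across an edge, $(AB)_{12}=A_{11}B_{12}+A_{12}B_{22}$, so widths at most add under multiplication.

A tree with $s\ge2$ vertices and maximum degree three has an edge whose sides each have at most $(2s+1)/3$ vertices. Split there. Gaussian elimination factorises the bounded-rank off-diagonal blocks in $O(s^2)$ operations. The diagonal blocks inherit the width bound on their own subtrees.

For a product, multiply the diagonal blocks recursively. All other terms cost $O(s^2)$. For a positive definite inverse, invert the diagonal blocks recursively and apply the Woodbury identity, again in $O(s^2)$ operations. Applied at an arbitrary edge, the same identity shows that the width at most doubles.

The part sizes satisfy $s_1^2+s_2^2\le\frac56s^2$, so both recursions cost $O(s^2)$. A general inverse is $A^{-1}=(A^\top A)^{-1}A^\top$. ∎

#### The characteristic function of a site

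**Lemma 10.** *Suppose that all pendant lengths are at least $b_{\min}\in(0,1]$. There is $c_1$, depending only on the substitution model, such that $\Lambda=c_1n^3/b_{\min}^2\ge\max(p,2)$ and*

$$
|\mathbb Ee^{\mathrm iu\cdot Y}|\le1-\lVert u\rVert^2/\Lambda\qquad(u\in[-\pi,\pi]^p).
$$

*Furthermore, $(2/\Lambda)I\preceq\Sigma_T\preceq(p/4)I$ and $\det\Sigma_T\le4^{-p}$.*

**Proof.** All transition probabilities on pendant edges are at least $\delta=c_0b_{\min}$, for a model constant $c_0>0$. Write $[\alpha]$ for the distance of $\alpha$ from $2\pi\mathbb Z$. If two outcomes each have probability at least $\delta^2$ and their phases differ by $\alpha$, then the characteristic function has modulus at most

$$
1-2\delta^2\big(1-|\cos(\alpha/2)|\big)\le1-\delta^2[\alpha]^2/\pi^2 .
$$

Let $A$ and $B$ be the largest values of $|u_k|$ over pair and single-leaf coordinates, with $B=0$ for Hamming distances. Choose leaves $i,j$ attaining $A$. Condition on the rate category and on all other vertices.

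A mixed second difference of $u\cdot Y$ in $(X_i,X_j)$ equals $\pm A$. For the table coordinate $(a,b)$, use the states $\{0,a\}\times\{0,b\}$. For Hamming distances, use $\{0,1\}\times\{0,2\}$. One of the two first differences therefore has $[\alpha]\ge A/2$.

If $B\ge2nA$, choose the coordinate $\mathbf 1[X_i=a]$ attaining $B$, and condition on everything except $X_i$. Changing $X_i$ from $0$ to $a$ changes the phase by an amount of modulus in $[B/2,3B/2]$. Since $B\le\pi$, this has $[\alpha]\ge B/2$.

Averaging over the conditioning, we obtain in all cases

$$
1-|\mathbb Ee^{\mathrm iu\cdot Y}|\ge\frac{\delta^2}{4\pi^2}\max\left(A^2,\frac{B^2}{4n^2}\right).
$$

Since $\lVert u\rVert^2\le n^2r^2A^2+nrB^2$, the first claim follows. Expansion at $u=0$ gives the lower bound on $\Sigma_T$. The other two bounds hold because its diagonal entries are at most $1/4$. ∎

#### A local limit theorem

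**Lemma 11.** *Use the notation of Section A.3. If $\epsilon$ is sufficiently small, $Ny\in\mathbb Z^p$ and $\sqrt N\lVert y-m_T\rVert\le s$, then*

$$
\Pr\nolimits_T(y)=(2\pi N)^{-p/2}(\det\Sigma_T)^{-1/2}e^{\ell_D(T)+O(\epsilon)},
$$

*with an absolute implied constant.*

**Proof.** We use exponential tilting (Daniels 1954) and omit the subscript $T$. Put

$$
M(z)=\mathbb Ee^{z\cdot(Y-m)},\qquad t=\Sigma^{-1}(y-m),\qquad a=\Lambda s/\sqrt N,
$$

so that $\lVert t\rVert\le a/2$. Fourier inversion gives

$$
\Pr(y)=(2\pi)^{-p}\int_{[-\pi,\pi]^p}e^{-N(t+\mathrm iu)\cdot(y-m)}M(t+\mathrm iu)^N\,du .
$$

For complex $z$ with $\lVert z\rVert\le2a$, we have $|z\cdot(Y-m)|\le2a\sqrt\Lambda\le3\epsilon\le1/4$. Taylor expansion gives

$$
N\log M(z)=\tfrac N2z^\top\Sigma z+O\big(Na^3\Lambda^{3/2}\big)=\tfrac N2z^\top\Sigma z+O(\epsilon).
$$

On $\lVert u\rVert\le a$, the integrand is therefore $e^{\ell_D}e^{-Nu^\top\Sigma u/2}(1+O(\epsilon))$.

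The law tilted by $t$ has density at least $e^{-1/2}>1/2$ with respect to the original law. It is thus an equal mixture of that law and another. By Lemma 10,

$$
|M(t+\mathrm iu)|/M(t)\le1-\lVert u\rVert^2/(2\Lambda).
$$

For $\lVert u\rVert>a$, the modulus of the integrand is consequently $O\big(e^{\ell_D}e^{-N\lVert u\rVert^2/(2\Lambda)}\big)$. The same bound holds for the Gaussian integrand. Finally,

$$
\int_{\lVert u\rVert>a}e^{-N\lVert u\rVert^2/(2\Lambda)}\,du\le e^{-\Lambda^3\tau/2}(4\pi\Lambda/N)^{p/2}.
$$

The full Gaussian integral is $(2\pi/N)^{p/2}(\det\Sigma)^{-1/2}\ge(8\pi/N)^{p/2}$. The ratio of the two is at most $e^{-\Lambda^3\tau/2}(\Lambda/2)^{p/2}\le e^{-\tau}\le\epsilon$, which proves the lemma. ∎

#### Continuity of the covariance across topologies

**Lemma 12.** *For $T,T'\in\mathbb T$, we have $\lVert\Sigma_T-\Sigma_{T'}\rVert\le c_2\,p\,\lVert m_T-m_{T'}\rVert$, where $c_2$ depends only on the substitution model and $\Delta$.*

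**Proof.** The quantity $\sum_cw_ce^{-\lambda_1\rho_cd_{ij}}$ is a fixed affine function of boundedly many coordinates of $m_T$. Its derivative in $d_{ij}$ is bounded away from zero on $[0,\Delta]$. Hence all leaf distances in the two trees differ by at most $\zeta=O(\lVert m_T-m_{T'}\rVert)$.

Restrict both trees to four leaves. The pendant length at $i$ is $\min_{j,k}(d_{ij}+d_{ik}-d_{jk})/2$, where $j,k$ are distinct other leaves. The internal length is half the difference between the largest and smallest of the three four-point sums. These lengths therefore differ by $O(\zeta)$.

If the quartet topologies differ, the order of two four-point sums is reversed, so both internal lengths are at most $2\zeta$. In that case we compare the quartets after contracting both internal edges. Transition probabilities are Lipschitz in branch length, so in either case the four-leaf distributions differ by $O(\zeta)$.

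Every entry of the covariance involves at most four leaves, and therefore changes by $O(\zeta)$. The operator norm is at most $p$ times the largest absolute entry. ∎
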